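# The True Risk of Gaussian Kernel Ridgeless Regression in Fixed Dimension: Exact Limits for Every Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the limiting test risk of minimum norm interpolation with the Gaussian kernel, for $m$ noisy samples on the sphere $\mathbb S^{d-1}$, every fixed $d\ge2$, and every scaling of the bandwidth. No universality ansatz is used. Below a critical bandwidth the risk tends to that of the null predictor, and above it the risk diverges. For $d\ge4$ the critical bandwidth is $m^{-1/(d-1)}$, and at every constant multiple of it the risk has a finite limit described by a Poisson process. For $d=3$ and $d=2$ the critical bandwidths are $m^{-1/2}(\log m)^{-1/4}$ and $m^{-4/3}$, and the limits are an explicit constant and an explicit Lévy distribution. In these two dimensions the eigenvalue-based risk prediction therefore gives the wrong type of overfitting. As a consequence, some bandwidth beats the null predictor if and only if $d\ge4$ and the noise-to-signal ratio is below a finite threshold, which is at least $2^{(d+1)/2}-1$. This answers a question of Medvedev, Vardi and Srebro for the true risk.

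## 1 Introduction

A predictor that fits noisy labels exactly may have a test risk that approaches the Bayes risk, stays bounded above it, or diverges. Mallinar et al. [14] call these outcomes benign, tempered and catastrophic overfitting. For the Gaussian kernel, the outcome depends on how the bandwidth $\tau_m$ changes with the sample size $m$.

Medvedev, Vardi and Srebro [16] studied this dependence for uniform inputs on $\mathbb S^{d-1}$. Their main theorem has three cases. For $\tau_m\ll m^{-1/(d-1)}$ the risk is bounded and asymptotically no better than that of the null predictor. For $\tau_m\gg m^{-1/(d-1)}$ it diverges. In between it is bounded, and it is worse than the null risk when the noise is large. They asked whether the intermediate regime can beat the null predictor when the noise is small.

Their theorem concerns a *predicted* risk, computed from the kernel eigenvalues by a non-rigorous formula [22] that treats the eigenfunctions as independent Gaussian features. We analyze the risk of the actual estimator under the same assumptions on the data, and we obtain limits in place of bounds.

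For $d\ge4$ the three predicted regimes are correct. For $d=2,3$ they are not, because pairs of unusually close inputs make the risk diverge throughout a range of bandwidths where the predicted risk is bounded. We locate the true transitions and compute the risk at each of them. The answer to the open question turns out to be yes for $d\ge4$ and no for $d=2,3$.

### Related work

**Gaussian kernel with varying bandwidth.** The closest work is [16]. Beaglehole, Belkin and Pandit [5] obtain exact risk formulas and prove inconsistency for every bandwidth when the inputs form a regular grid on a torus. A grid has no close pairs, and its kernel matrix is diagonal in the Fourier basis. Neither property holds for random inputs.

**Inconsistency with random inputs.** Rigorous lower bounds are known for the Laplace kernel [18] and for Sobolev norms [6, 10, 13]. They rule out benign overfitting, but do not decide between the tempered and catastrophic cases or identify a limit. Joshi, Vardi and Srebro [12] show that irregular spacings make univariate minimum norm ReLU networks catastrophic for the square loss. Our mechanism in low dimension is related to theirs.

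**Validity of the risk prediction.** Cheng et al. [7] prove tempered and catastrophic overfitting under a sub-Gaussian design assumption. They, and Barzilai and Shamir [4], also give evidence that actual kernel features can behave differently in fixed dimension. We know of no earlier proof of the limits or the low-dimensional thresholds below. The classical tools that we adapt are credited in Section 4.

## 2 Problem formulation and assumptions

**Ridgeless regression with the Gaussian kernel.** Fix $d\ge2$ and put $n=d-1$. Let $\mu$ be the uniform probability measure on $\mathbb S^n$, let $\omega_n$ be the surface area of $\mathbb S^n$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. For a deterministic bandwidth $\tau=\tau_m>0$, set
$$K(x,x')=\exp(-|x-x'|^2/\tau^2).$$
Write $\|\cdot\|_K$ for the RKHS norm and $\mathbf K$ for the kernel matrix of the inputs $x_1,\dots,x_m$. The minimum norm interpolant of $y\in\mathbb R^m$ is
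$$\mathcal Iy=\sum_i(\mathbf K^{-1}y)_iK(\cdot,x_i),\qquad \|\mathcal Iy\|_K^2=y^\top\mathbf K^{-1}y .$$
The Lagrange functions are $u_i=\mathcal Ie_i$. For a function $f$, we write $\mathcal If$ for the interpolant of its values at the inputs.

**Main question.** For labels $y_i=f^*(x_i)+\xi_i$ with noise variance $\sigma^2$, the ridgeless predictor is $\hat f_0=\mathcal Iy$. Its test risk is
$$R(\hat f_0)=\sigma^2+\|\hat f_0-f^*\|^2 .$$
This is a random variable, depending on both the inputs and the noise. We seek its limit and compare it with the null risk $R(0)=\sigma^2+\|f^*\|^2$.

**Main tool: the cost of vanishing on a set.** We measure distance in units of the bandwidth. Call $z_i=x_i/\tau$ the *sites*, and let $r_{ij}=|z_i-z_j|$. The sites lie on a sphere of radius $1/\tau$, where their density is
$$\rho=\rho_m=m\tau^n/\omega_n .$$
Let $H_a$ be the RKHS of $k_a(z,z')=e^{-a|z-z'|^2}$ on $\mathbb R^d$. For a finite set $Y\not\ni z$, define the *cost of $Y$ with budget $a$* as
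$$Q_a(z;Y)=\min\{\|g\|_{H_a}^2:\ g(z)=1,\ g|_Y=0\}.$$
This is the diagonal entry at $z$ of the inverse of the $k_a$ matrix of $Y\cup\{z\}$. It increases with $Y$.

Aronszajn's product theorem [2] states that restriction to the diagonal is a contraction from $H_a\otimes H_b$ to $H_{a+b}$. In particular,
$$Q_{a+b}(z;Y\cup Y')\le Q_a(z;Y)\,Q_b(z;Y').\tag{1}$$
We may therefore split a set into parts, share the budget among them, and multiply the costs.

## 3 Fixed dimension: the limiting risk for every bandwidth

We use the data model of [16].

**Assumption 1 (Data distribution).** The inputs are independent with law $\mu$, and $f^*\in L^2(\mu)$ is fixed. The noise variables are independent of the inputs and are i.i.d. with a fixed law of mean zero and variance $\sigma^2\in(0,\infty)$.

The risk is governed by the parameter
$$\theta_m=\begin{cases}m^4\tau_m^3,&d=2,\\ m^2\tau_m^4\log m,&d=3,\\ m\tau_m^{d-1}/\omega_{d-1},&d\ge4.\end{cases}$$

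To describe the limit for $d\ge4$, take a Poisson process of intensity $\theta$ on $\mathbb R^n$. Interpolate labels $y_z$ at its points of norm at most $L$, using the kernel $k_1$. Write the value of the interpolant at the origin as $\sum_zv^L_zy_z$, and define
$$B_d(\theta)=\lim_{L\to\infty}\mathbb E\Big(1-\sum_zv_z^L\Big)^2,\qquad V_d(\theta)=\lim_{L\to\infty}\mathbb E\sum_z(v_z^L)^2.\tag{2}$$

**Theorem 2 (Limiting risk of Gaussian kernel interpolation).** Under Assumption 1, suppose that $\theta_m\to\theta\in[0,\infty]$.

1. If $\theta=0$, then $R(\hat f_0)\to R(0)$ in probability.
2. If $\theta=\infty$, then $R(\hat f_0)\to\infty$ in probability.
3. If $0<\theta<\infty$, the following limits hold.

   (a) For $d=2$, with $G$ a standard normal variable,
   $$R(\hat f_0)\to R(0)+\frac{\theta\,(\mathbb E|\xi_1-\xi_2|)^2}{32\,(2\pi)^{3/2}}\cdot\frac1{G^2}\qquad\text{in distribution.}$$

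   (b) For $d=3$,
   $$R(\hat f_0)\to R(0)+\frac{\theta\sigma^2}{128}\qquad\text{in probability.}$$

   (c) For $d\ge4$, the limits in (2) exist and are finite, and
   $$R(\hat f_0)\to B_d(\theta)\|f^*\|^2+(1+V_d(\theta))\,\sigma^2\qquad\text{in }L^1 .$$

The theorem also holds along subsequences, so it describes every bandwidth sequence.

For $d\ge4$ it establishes the three regimes of [16] for the true risk, with no smallness condition on $\theta$. For $d=2,3$, the predicted risk is bounded whenever $\tau_m=O(m^{-1/(d-1)})$. The true risk already diverges for $\tau_m\gg m^{-4/3}$ and for $\tau_m\gg m^{-1/2}(\log m)^{-1/4}$, respectively.

To compare with the null predictor, we need some properties of the coefficients.

**Proposition 3 (Signal and noise coefficients).** Let $d\ge4$ and $t=\pi^{n/2}\theta$. The functions $B_d$ and $V_d$ are continuous. For every $\theta>0$,
$$B_d(\theta)\le\frac1{1+t}\qquad\text{and}\qquad V_d(\theta)>0 .$$
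As $\theta\to\infty$, we have $V_d(\theta)\to\infty$. As $\theta\to0$,
$$B_d(\theta)=1-(2-2^{-n/2})t+o(t),\qquad V_d(\theta)=2^{-n/2}t+o(t).$$

Say that a bandwidth sequence *beats the null predictor* if $\limsup_m\mathbb P(R(\hat f_0)\le R(0)-\varepsilon)>0$ for some $\varepsilon>0$.

**Corollary 4 (Comparison with the null predictor).** For $d=2,3$, no bandwidth sequence beats the null predictor, however small $\sigma^2>0$ is. For $d\ge4$, some sequence does so if and only if $\sigma^2<s_d\|f^*\|^2$, where
$$s_d=\sup_{\theta>0}\frac{1-B_d(\theta)}{V_d(\theta)}\in\big[\,2^{(d+1)/2}-1,\ \infty\big).$$
Moreover, if $d\ge4$ and $f^*\neq0$, every fixed $\theta\in(0,\infty)$ beats the null predictor for small enough noise.

For example, when $d=4$ a suitable bandwidth beats the null predictor even if $\sigma^2=4\|f^*\|^2$.

## 4 Proofs outline

This section explains the ideas and their origins. The appendices contain the complete proofs.

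**Bounding the inverse kernel matrix (Appendix A).** A Hadamard product inequality of Styan's type [24] gives $\mathbf K^{-1}\preceq\operatorname{diag}(W_i)$, where $W_i$ is essentially a cost. For $d\ge3$ we show that $W_i$ is at most the inverse squared nearest neighbor distance, capped below at one, times a factor with a bounded moment of order greater than one. The proof splits the sites using (1). Nearby sites are covered two at a time by hyperplanes, and most other sites are grouped into separated sets. The function $|z|^{-2}$ is locally integrable on $\mathbb R^n$ exactly when $n\ge3$, which explains the change at $d=4$.

**Proof sketch for $d\ge4$ and finite $\theta$ (Appendix B).** We show that distant inputs have little effect on a prediction, a form of the screening effect in kriging [23]. Since $\mathbf K$ has no uniform spectral gap, we use the exponential weights of Combes and Thomas [8] and Agmon [1] with a weight that is constant around dense clusters. A percolation estimate shows that this weight still grows with distance. The risk is then close to an average of local quantities, which has a Poisson limit.

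**Proof sketch for $d=2,3$ and finite $\theta$ (Appendix C).** Two sites at a small distance $r$ force the interpolant to contain a dipole of height about $|\xi_i-\xi_j|/r$. A trace identity shows that these dipoles account for the whole interpolant in the limit. On the circle, the few closest pairs dominate and produce a stable law. On $\mathbb S^2$, logarithmically many scales contribute equally and produce a constant.

**Proof sketch for $\theta=\infty$ (Appendix D).** Esseen's proof of the Kolmogorov–Rogozin inequality [9] reduces divergence to a statement about the Lagrange functions. For bounded $\rho$, close pairs suffice. For $\rho\to\infty$, we compare with polynomial interpolation just above its interpolation threshold and use a regularized version of Holzmüller's double descent bound [11]. The comparison requires that few singular values are tiny. We prove this using band-limited limits of spherical polynomials, as in sampling theory [15], together with a zero–one law.

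## 5 Summary

We found the limiting true risk of Gaussian kernel interpolation on the sphere for all fixed dimensions and all deterministic bandwidth scalings. The regimes predicted from the eigenvalues are correct for $d\ge4$ and incorrect for $d=2,3$. Interpolation of noisy labels can improve on the null predictor only in the first case. We have not obtained closed forms for $B_d$, $V_d$ or $s_d$, and we do not treat bandwidths selected from the data.

## References

[1] S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton, 1982.

[2] N. Aronszajn. Theory of reproducing kernels. *Trans. AMS*, 1950.

[3] Y. Asao and K. Gomi. Geometric interpretation of magnitude. Preprint, 2025.

[4] D. Barzilai and O. Shamir. Generalization in kernel regression under realistic assumptions. *ICML*, 2024.

[5] D. Beaglehole, M. Belkin and P. Pandit. On the inconsistency of kernel ridgeless regression in fixed dimensions. *SIAM J. Math. Data Sci.*, 2023.

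[6] S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*, 2022.

[7] T. S. Cheng, A. Lucchi, A. Kratsios and D. Belius. Characterizing overfitting in kernel ridgeless regression through the eigenspectrum. *ICML*, 2024.

[8] J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.

[9] C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete*, 1966.

[10] M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

[11] D. Holzmüller. On the universality of the double descent peak in ridgeless regression. *ICLR*, 2021.

[12] N. Joshi, G. Vardi and N. Srebro. Noisy interpolation learning with shallow univariate ReLU networks. *ICLR*, 2024.

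[13] K. Karhadkar, A. Sietsema, D. Needell and G. Montúfar. Harmful overfitting in Sobolev spaces. arXiv:2602.00825, 2026.

[14] N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin and P. Nakkiran. Benign, tempered, or catastrophic: A taxonomy of overfitting. *NeurIPS*, 2022.

[15] J. Marzo. Marcinkiewicz–Zygmund inequalities and interpolation by spherical harmonics. *J. Funct. Anal.*, 2007.

[16] M. Medvedev, G. Vardi and N. Srebro. Overfitting behaviour of Gaussian kernel ridgeless regression: Varying bandwidth or dimensionality. *NeurIPS*, 2024. arXiv:2409.03891.

[17] H. Q. Minh, P. Niyogi and Y. Yao. Mercer's theorem, feature maps, and smoothing. *COLT*, 2006.

[18] A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

[19] R. Schaback. Error estimates and condition numbers for radial basis function interpolation. *Adv. Comput. Math.*, 1995.

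[20] J. Segura. Simple bounds with best possible accuracy for ratios of modified Bessel functions. *J. Math. Anal. Appl.*, 2023.

[21] B. Silverman and T. Brown. Short distances, flat triangles and Poisson limits. *J. Appl. Probab.*, 1978.

[22] J. Simon, M. Dickens, D. Karkada and M. DeWeese. The eigenlearning framework. *TMLR*, 2023.

[23] M. Stein. When does the screening effect hold? *Ann. Statist.*, 2011.

[24] G. Styan. Hadamard products and multivariate statistical analysis. *Linear Algebra Appl.*, 1973.

## Appendix A: Bounds on the inverse kernel matrix

Constants $c,C>0$ may change from line to line. They may depend on $d$, on fixed parameters, and on an upper bound for $\rho$, but not on $m$ or $\tau$. Except in Appendix D.2, $\rho$ is bounded, so we may assume $\tau<1$.

A ball of radius $r$ contains on average at most $C\rho r^n$ sites. A *unit cube* means a cube of the integer grid in $\mathbb R^d$. The number of sites in a unit cube exceeds $t$ with probability at most $Ce^{-t}$.

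Let $\lambda_l>0$ be the eigenvalue of $K$ on spherical harmonics of degree $l$. Its multiplicity is $N(l)\le C(1+l)^{n-1}$. Write $\lambda=\lambda_0$. The eigenvalues are proportional to $I_{l+d/2-1}(2/\tau^2)$ [17], and $I_\nu(x)/I_{\nu-1}(x)<x/(x+\nu-\frac12)$ for $\nu\ge\frac12$ [20]. As in [16], it follows that, for every $\tau>0$,
$$\lambda_{l+1}/\lambda_l\le(1+l\tau^2/2)^{-1},\qquad \|g\|^2\le\lambda\|g\|_K^2.\tag{3}$$
Integrating the kernel gives, as $\tau\to0$,
$$m\lambda\sim\pi^{n/2}\rho,\qquad\|K(\cdot,x)\|^2\sim2^{-n/2}\lambda.\tag{4}$$

Let $\mathbf K_a$ be the $k_a$ matrix of the sites, so that $\mathbf K_1=\mathbf K$. Define
$$Q_i=(\mathbf K^{-1})_{ii}=\|u_i\|_K^2,\qquad W_i=(\mathbf K_{1/2}^{-1})_{ii}\sum_je^{-r_{ij}^2/2}.$$

**Lemma 5 (Diagonal domination).** We have $\mathbf K^{-1}\preceq\operatorname{diag}(W_i)$. Also, $\mathbf 1^\top\mathbf K_a^{-1}\mathbf 1\le m$ for every $a>0$.

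The second bound is known in the theory of magnitude [3].

*Proof.* Let $g_i$ be the Lagrange functions for $k_{a/2}$. Their Gram matrix in $H_{a/2}$ is $\mathbf K_{a/2}^{-1}$. The function $\sum_iy_ig_i(z)k_{a/2}(z,z_i)$ interpolates $y$, so the product theorem gives
$$y^\top\mathbf K_a^{-1}y\le\sum_{i,j}y_iy_j(\mathbf K_{a/2}^{-1})_{ij}(\mathbf K_{a/2})_{ij}.$$
For $y=\mathbf 1$ the right side equals $m$. For the first claim, take $a=1$ and use $2|y_iy_jA_{ij}|\le y_i^2A_{ii}+y_j^2A_{jj}$ with $A=\mathbf K_{1/2}^{-1}$. ∎

**Lemma 6 (Costs of simple sets).** Let $0<a\le1$, and measure costs at the origin.

(i) A single point $y$ costs at most $1+1/(2a|y|^2)$. Two points with $|y|\le|y'|$ that form an angle $\alpha$ at the origin cost at most $1+2/(a|y|^2\sin^2\alpha)$.

(ii) For $s\le1$, the $k_a$ matrix of an $s$-separated set has least eigenvalue at least $e^{-C_d/(as^2)}$.

(iii) Let $L\ge L_0(a,d)$. Suppose that every $y\in Y$ has $|y|>L$, and that its unit cube contains at most $|y|^{1/5}$ points of $Y$. Then $Q_a(0;Y)\le1+1/L$.

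*Proof.* (i) For a unit vector $e$, the function $(1-\langle e,z\rangle/h)e^{-a|z|^2}$ has squared norm $1+1/(2ah^2)$. It vanishes on a hyperplane at distance $h$ from the origin. For one point take $h=|y|$. For two points take the distance to the line through them, which is $|y||y'|\sin\alpha/|y-y'|\ge\frac12|y|\sin\alpha$.

(ii) This is a standard estimate [19], and we recall the proof. Rescale the set to be $1$-separated. Fix a Schwartz function $\psi$ with $\psi(0)=1$ and with $\hat\psi\ge0$ compactly supported. After a dilation, the matrix $(\psi(y-y'))$ has off-diagonal absolute row sums at most $1/2$ on every $1$-separated set. Its least eigenvalue is then at least $1/2$. The claim follows because the Fourier transform of $e^{-as^2|z|^2}$ is at least $e^{-C_d/(as^2)}\hat\psi$.

(iii) Number the points in each cube. Split the points numbered $j$ into $2^d$ classes by the parities of their cube coordinates. Each class is $1$-separated and is at distance at least $L_j=\max(L,j^5)$ from the origin. Give it the budget $a_j=a2^{-d-1}j^{-2}$. These budgets sum to less than $a$.

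By the Schur complement formula and (ii), the cost $Q$ of a class satisfies
$$1-1/Q\le e^{C_d/a_j}\sum_ye^{-2a_j|y|^2}\le\exp(C/a_j-a_jL_j^2)\le e^{-L_j}.$$
The last step holds for large $L$ because $1/a_j\le C_aL_j^{2/5}$. Multiply the costs using (1). ∎

For a sample seen from a fixed point $z$, a union bound over cubes shows that the sites beyond distance $L$ satisfy the hypothesis of (iii) except with probability $Ce^{-L^{1/6}}$. Applying (i) to the remaining sites gives, for each fixed $a$ and uniformly in $m$:
$$Q_a(z;\text{sites})\text{ is tight for bounded }\rho,\text{ and tends to }1\text{ in probability as }\rho\to0.\tag{5}$$

**Lemma 7 (Only the nearest neighbor is expensive).** Let $n\ge2$ and $0<a\le1$. Fix $z,z'$ on the rescaled sphere with $r=|z-z'|\in(0,1]$. Let $Y$ consist of $z'$ and all sites at distance greater than $r$ from $z$. Then, with $p=1+1/(40n)$ and uniformly in $z,z'$,
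$$\mathbb E\big(r^2Q_a(z;Y)\big)^p\le C .$$

*Proof.* Put the origin at $z$. Let $\gamma=1/(20n)$ and $q=1+\gamma$. Since $p<q$, it suffices to prove, for all large $T$, that
$$\mathbb P\big(r^2Q_a(0;Y)>e^{T+CT^{1-\gamma}}\big)\le e^{-qT+CT^{1-\gamma}}.\tag{6}$$
We split $Y$ into at most four parts, each with budget $a/4$.

*Near points.* These are the points with $|y|\le\min(T^\gamma,1/\tau)$. List them by increasing norm as $y_0=z',y_1,\dots,y_J$, and put $A_j=C_aT/|y_j|^2$. Pair $y_j$ with $y_{j+1}$ for even $j<J$, and let $\alpha_j$ be their angle.

Suppose that $J\le T$, and give each point the budget $a/(4T+4)$. By Lemma 6(i), an unpaired point costs at most $A_j$, and a pair costs at most
$$\min(A_jA_{j+1},\,A_j\sin^{-2}\alpha_j)\le A_jA_{j+1}^{2/3}\sin^{-2/3}\alpha_j.$$
The $A_j$ decrease and exceed one, so $A_j^{2/3}A_{j+1}\le(A_jA_{j+1})^{5/6}$. Applying this for odd $j$ shows that the total cost is at most $A_0U$, where
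$$U=\prod_{j=1}^JA_j^{5/6}\prod_{\text{pairs}}\sin^{-2/3}\alpha_j.$$

Given the norms, the tangential directions of $y_1,\dots,y_J$ are independent and uniform on $\mathbb S^{n-1}$. Since $|y_j|\le1/\tau$, the tangential part of $y_j$ has length at least $\frac{\sqrt3}2|y_j|$. Projection does not increase area, so $\sin\alpha_j$ is at least $3/4$ times the sine of the tangential angle. Because $n\ge2$ and $2q/3<1$, each pair contributes a bounded angular factor to $\mathbb EU^q$. Using also $5q/3<2$, we get
$$\mathbb EU^q\le\mathbb E\prod_{j=1}^JCA_j^{5q/6}\le\exp\Big(CT^{5q/6}\int_0^{T^\gamma}u^{n-1-5q/3}\,du\Big)\le e^{CT^{1-\gamma}}.$$

If $T^\gamma>1/\tau$, then $m\le CT^{1/20}$. The remaining points have norm at least one and cost at most $(1+Cm)^m\le e^{CT^{1-\gamma}}$. Since $U\le e^T$ implies $J\le T$, Markov's inequality proves (6) in this case. Assume from now on that $T^\gamma\le1/\tau$.

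*Far points.* The points with $|y|>T^{12}$ cost at most $2$, except with probability $Ce^{-T^2}$.

*Points in light cubes.* Cover the remaining region by at most $CT^{13d}$ grid cubes of side $s=T^{-(1-\gamma)/2}$. Fix an integer $M\ge7d/\gamma^2$. Call a cube light if it contains at most $M$ of the remaining points, and heavy otherwise. The points in light cubes form $2^dM$ classes, each of which is $s$-separated even after adding the origin. By Lemma 6(ii), their total cost is at most $e^{CT^{1-\gamma}}$.

*Points in heavy cubes.* Let $J'$ be their number. If $J'\le T$, their cost is at most $b^{J'}$, where $b=C_aT^{1-2\gamma}$.

Condition on the sites in the near region. This region has probability at most $1/2$, so the other sites are independent with at most twice their original density. The probability that distinct cubes $c$ contain at least $k_c$ sites each is therefore at most $\prod_c(Cs^n)^{k_c}$. Since $b^qs^n\le CT^{-2\gamma^2}$, the conditional expectation of $b^{qJ'}$ is at most
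$$\Big(1+\sum_{k>M}(CT^{-2\gamma^2})^k\Big)^{CT^{13d}}\le2.$$

Thus $\mathbb P(Ub^{J'}>e^T)\le e^{-qT+CT^{1-\gamma}}$. On the complementary event we have $J,J'\le T$, so all the cost bounds apply. Multiplying them, with $A_0=C_aT/r^2$, proves (6). ∎

The sum $\sum_je^{-r_{1j}^2/2}$ has bounded moments of all orders, also given $z_1,z_2$. By Lemma 7 and Hölder's inequality, for $n\ge2$ there is $p\in(1,3/2)$ such that
$$\begin{aligned}&\mathbb E\big[(r_{12}^2W_1)^p\,\mathbf 1\{z_2\text{ is nearest to }z_1\}\mid z_1,z_2\big]\le C\quad\text{when }r_{12}\le1,\\&\mathbb E\big[W_1^p\,\mathbf 1\{r_{1j}>1\text{ for all }j\ne1\}\big]\le C.\end{aligned}\tag{7}$$
For the second line, use an auxiliary point $z'$ at distance one. Integrating over $z_2$ and summing over the choice of nearest neighbor gives
$$\mathbb EW_1^p\le C+C\rho\int_0^1r^{n-1-2p}\,dr\le C\qquad\text{for }n\ge3.\tag{8}$$

**Lemma 8 (Size of a Lagrange function).** For all $j\ne i$, we have $\|u_i\|^2\ge c\lambda/(r_{ij}^4Q_i)$.

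*Proof.* Let $g_l$ be the degree $l$ component of $u_i$. We have $\sup|g_l|\le\sqrt{N(l)}\|g_l\|$. Bernstein's inequality on a great circle gives
$$1=|u_i(x_i)-u_i(x_j)|\le C\tau r_{ij}\sum_ll\sqrt{N(l)}\,\|g_l\|.$$
By (3) and (4), $\sum_ll^2N(l)\lambda_l^{1/2}\le C\tau^{-2}\lambda^{-1/2}$. Also $\sum_l\lambda_l^{-1/2}\|g_l\|^2\le\|u_i\|\|u_i\|_K$. Cauchy–Schwarz now yields $1\le Cr_{ij}^2\lambda^{-1/2}\|u_i\|Q_i^{1/2}$. ∎

## Appendix B: Finite $\theta$ in dimension $d\ge4$

In this appendix $\sigma=0$ is allowed. Add an independent test input $x_0$ with site $z_0$. Define $W_0,\dots,W_m$ for the enlarged sample, whose kernel matrix we denote by $\bar{\mathbf K}$. By Lemma 5, $\bar{\mathbf K}\succeq\operatorname{diag}(1/W_i)$.

**Lemma 9 (A weight adapted to the sample).** There are $\phi_0=0$ and $\phi_1,\dots,\phi_m\ge0$, depending only on the sites, such that
$$\sum_j\bar{\mathbf K}_{ij}\big(\cosh(\phi_i-\phi_j)-1\big)\le\frac1{2W_i}\quad\text{for every }i.\tag{9}$$
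Moreover, for some $p>1$, the sums $\Xi_L=\sum_{j:\,r_{0j}>L}W_je^{-\phi_j}$ satisfy
$$\mathbb E\,\Xi_L^p\le C_k(1+L)^{-k}\quad\text{for all }L\ge0\text{ and all }k.\tag{10}$$

*Proof. Construction.* For a unit cube $c$, let $b_c$ be the least integer $b\ge0$ such that $c$ contains at most $b$ sites and each of them is at distance at least $e^{-b}$ from all other sites. Then $b_c$ depends only on $c$ and its adjacent cubes, and it increases when sites are added. Also $\mathbb P(b_c\ge t\mid z_0)\le Ce^{-t}$.

Fix a large integer $b_*$. Call $c$ bad if $b_c>b_*$. Let $\mathcal U$ be the union of the balls of radius $2b_c^{7d}$ around the centers of the bad cubes. For a small constant $\eta\in(0,1)$, let $\phi_i$ be $\eta$ times the infimum, over polygonal paths from $z_0$ to $z_i$, of the length outside $\mathcal U$. Then $|\phi_i-\phi_j|\le\eta r_{ij}$.

*Proof of (9).* Let $\beta_i$ be the maximum of $b_*$ and of all $b_c$ with $\operatorname{dist}(z_i,c)\le b_c^5$. Every cube satisfies
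$$b_c\le\max\big(\beta_i,\operatorname{dist}(z_i,c)^{1/5}\big).\tag{11}$$
So Lemma 6(iii) applies to the sites farther than $\beta_i^5$ from $z_i$. There are at most $C\beta_i^{5d+1}$ other sites, and each is at distance at least $e^{-\beta_i}$ from $z_i$. By Lemma 6(i),
$$\log W_i\le C\beta_i^{5d+2}\le\beta_i^{7d}$$
when $b_*$ is large.

The $j$th term in (9) is at most $\eta^2e^{-r_{ij}^2+r_{ij}}$. If $\beta_i>b_*$, the ball of radius $\beta_i^{7d}$ around $z_i$ lies in $\mathcal U$, so the terms from this ball vanish. By (11), the other terms sum to at most $\frac12\exp(-\beta_i^{7d})$ when $b_*$ is large. If $\beta_i=b_*$, the sum is at most $Cb_*\eta^2$, and we choose $\eta$ to make this at most $\frac12\exp(-b_*^{7d})$.

*Growth of the weight.* Condition on $z_0$. For distinct cubes $c_1,\dots,c_h$,
$$\mathbb P(b_{c_i}\ge t_i\text{ for all }i)\le2\prod_i(Ce^{-t_i})^{3^{-d}}.\tag{12}$$
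To see this, replace the $m$ training sites by a Poisson sample of mean size $2m$. This loses at most a factor of two, because the event is increasing. For the Poisson sample, the variables $b_c$ of cubes congruent modulo $3$ are independent. Taking the geometric mean of the resulting bounds over the $3^d$ congruence classes gives (12).

Enlarge the bad balls to radius $3b_c^{7d}$. A *chain* is a sequence of distinct enlarged balls in which consecutive balls intersect. Given a cube $c_i$ and the values $b_{c_i},b_{c_{i+1}}$, there are at most $C(b_{c_i}b_{c_{i+1}})^{7d^2}$ choices for $c_{i+1}$. By (12), a chain of $h$ balls whose first center is within $2t$ of $z_0$ exists with probability at most
$$Ct^d\Big(C\sum_{b>b_*}b^{14d^2}e^{-b/3^d}\Big)^h\le Ct^d2^{-h},$$
again for large $b_*$.

Take $t$ large and $h=\lceil t^{1/4}\rceil$. Except with probability $C_kt^{-k}$, there is no such chain, and all enlarged balls that come within $2t$ of $z_0$ have radius at most $t^{1/4}$. On this event, every component of the union of enlarged balls that comes within $t$ of $z_0$ has diameter at most $4\sqrt t$.

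A path from $z_0$ to distance $t$ contains $\lfloor\sqrt t/5\rfloor$ consecutive pieces of diameter at least $5\sqrt t$, all within distance $t$ of $z_0$. Each piece has length at least one outside $\mathcal U$. Otherwise it would stay within distance one of $\mathcal U$, and hence inside one component. Therefore, except with probability $C_kt^{-k}$, we have $\phi_j\ge c\sqrt t$ whenever $r_{0j}\ge t$. In particular, every moment of $\max_{r_{0j}\ge t}e^{-\phi_j}$ decays faster than any power of $t$.

*Proof of (10).* Let $M_t$ count the sites within distance $t$ of $z_0$, and take $p'>1$ below the exponent in (8). Convexity, followed by exchanging the indices $0$ and $j$, gives
$$\mathbb E\Big(\sum_{r_{0j}\le t}W_j\Big)^{p'}\le\mathbb E\,M_t^{p'-1}\sum_{r_{0j}\le t}W_j^{p'}\le\mathbb E\,W_0^{p'}M_{2t}^{p'}\le C(1+t)^{np'}.$$
Split $\Xi_L$ into shells of unit width and apply Hölder's inequality to each shell. This proves (10) for any $p\in(1,p')$. ∎

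Let $\hat f^L(x)$ be the value at $x$ of the interpolant of only those data with $|x_i-x|\le L\tau$.

**Proposition 10 (Screening).** Uniformly in $m$ and $L\ge1$, and for every $k$,
$$\mathbb E\|\hat f_0\|^2+\mathbb E\|\hat f^L\|^2\le CR(0),\qquad\mathbb E\|\hat f_0-\hat f^L\|^2\le C_kL^{-k}R(0).$$

*Proof.* Write $\hat f_0(x_0)=\sum_{j\ge1}v_jy_j$, and set $v_0=-1$. Then $v_i(\bar{\mathbf K}v)_i=0$ for $i\ge1$, while $v_0(\bar{\mathbf K}v)_0\in[0,1]$. With $\tilde v_i=e^{\phi_i}v_i$, Lemma 5 and (9) give
$$1\ge\sum_ie^{2\phi_i}v_i(\bar{\mathbf K}v)_i=\sum_{i,j}\bar{\mathbf K}_{ij}\cosh(\phi_i-\phi_j)\tilde v_i\tilde v_j\ge\sum_i\frac{e^{2\phi_i}v_i^2}{2W_i}.\tag{13}$$
The same argument applies to the weights $v^L$ of $\hat f^L(x_0)$, extended by zero to the unused sites. By Cauchy–Schwarz,
$$\max\big(\hat f_0(x_0)^2,\hat f^L(x_0)^2\big)\le2\sum_{j\ge1}y_j^2W_je^{-\phi_j}.\tag{14}$$

Let $w=v-v^L$. In the RKHS, $\sum_{j\ge1}v_jK(\cdot,x_j)$ is a projection of $K(\cdot,x_0)$, so it has norm at most one. Its projection onto the span of the nearby kernel functions has coefficients $v^L$. Hence
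$$\sum_j\frac{w_j^2}{W_j}\le w^\top\bar{\mathbf K}w\le\min\Big(1,\Big(\sum_{r_{0j}>L}|v_j|\Big)^2\Big)\le2\min(1,\Xi_L).$$
By (13), we also have $\sum_je^{2\phi_j}w_j^2/W_j\le8$. Applying Cauchy–Schwarz twice gives
$$\big(\hat f_0(x_0)-\hat f^L(x_0)\big)^2\le4\min(1,\Xi_L)^{1/2}\sum_{j\ge1}y_j^2W_je^{-\phi_j}.\tag{15}$$

The expectations of the left sides of (14) and (15) do not change when $f^*$ is rotated. Averaging over rotations of $f^*$ and over the noise replaces each $y_j^2$ on the right by $R(0)$. The claims now follow from (10) and Hölder's inequality. ∎

**Proof of Theorem 2 for $d\ge4$ and $\theta<\infty$.** Fix $L$, and let $B^L,V^L$ be the expectations in (2) before the limit. First suppose that $f^*$ is continuous and the noise is bounded. Put $F_m(x)=(\hat f^L(x)-f^*(x))^2$.

For fixed $x\ne x'$, the sites near $x/\tau$ and near $x'/\tau$ converge jointly to independent Poisson processes of intensity $\theta$ in the tangent spaces. Interpolation weights are continuous functions of distinct sites. So $F_m(x)$ and $F_m(x')$ converge jointly in law to independent variables, the first being
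$$\Big(f^*(x)\Big(\sum_zv_z^L-1\Big)+\sum_zv_z^L\xi_z\Big)^2 .$$
For each $A$, it follows that the mean of $\int\min(F_m,A)\,d\mu$ converges and its variance tends to zero. By (14) and (10), the variables $F_m(x_0)$ are uniformly integrable. Letting $A\to\infty$, we find that $B^L,V^L$ are finite and
$$\|\hat f^L-f^*\|\to\big(B^L\|f^*\|^2+V^L\sigma^2\big)^{1/2}\quad\text{in }L^2(\mathbb P).$$

The estimator is linear in the labels. The first bound in Proposition 10 therefore extends this convergence to general $f^*$ and noise, by approximation with continuous targets and bounded centered noise.

Apply the second bound with $(f^*,\sigma)=(1,0)$ and $(0,1)$. It shows that $\sqrt{B^L}$ and $\sqrt{V^L}$ are Cauchy as $L\to\infty$. The same bound then lets us exchange the limits in $L$ and $m$, which proves part 3(c). When $\theta=0$ the Poisson process is empty, so $B_d(0)=1$ and $V_d(0)=0$. This proves part 1. ∎

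## Appendix C: Finite $\theta$ in dimensions $d=2,3$

Here $\rho\le Cm^{-1/3}$ if $n=1$, and $\rho^2\le C/\log m$ if $n=2$. In both cases $m\lambda\to0$. Put $\ell=\log m$ and
$$S_m=\lambda\sum_{i<j,\ r_{ij}\le1}r_{ij}^{-2}.$$

**Step 1: sums over pairs.** For $\varepsilon\in(0,1)$, some pair has $r_{ij}<\varepsilon\sqrt\lambda$ with probability at most $Cm^2\lambda^{1+n/2}\varepsilon^n\le C\varepsilon$. The other pairs contribute to $S_m$ a mean of at most
$$C\rho^2\int_{\varepsilon\sqrt\lambda}^1r^{n-3}\,dr\le C_\varepsilon .$$
Consequently, if $Y_{ij}\ge0$ and $\mathbb E[Y_{ij}\mid z_i,z_j]\le\delta_m$ whenever $r_{ij}\le1$, then
$$\lambda\sum_{i\ne j,\ r_{ij}\le1}Y_{ij}r_{ij}^{-2}=O_P(\delta_m).\tag{16}$$
In particular, $S_m=O_P(1)$.

Call a pair *close* if $r_{ij}\le\ell^{-3}$. Call it *clean* if it is close and no other close pair has an endpoint within distance $\ell$ of one of its endpoints. Clean pairs are disjoint.

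Pairs that are not close contribute to $S_m$ a mean of at most $C\rho^2\int_{\ell^{-3}}^1r^{n-3}dr=o(1)$. Given its endpoints, a close pair fails to be clean with probability at most $C\ell^{-2n}$. By (16),
$$S_m=\lambda\sum_{\text{clean}}r_{ij}^{-2}+o_P(1).\tag{17}$$

**Step 2: the trace.** We claim that
$$\lambda\sum_iW_i=O_P(1),\qquad\lambda\operatorname{tr}\mathbf K^{-1}\le S_m+o_P(1).\tag{18}$$

Let $n=2$. By (7), sites with no neighbor within distance one contribute $o_P(1)$ to both sums, since $Q_i\le W_i$. The first claim then follows from (7) and (16). For the second, set
$$Y_{ij}=\big(r_{ij}^2(Q_i-1)-\tfrac12\big)_+\mathbf 1\{z_j\text{ is nearest to }z_i\}.$$
For every fixed $a<1$, (1) gives
$$Q_i\le\Big(1+\frac1{2ar_{ij}^2}\Big)\,Q_{1-a}\big(z_i;\{z_k:k\ne i,j\}\big).$$
The conditional law of the last factor does not depend on $(z_i,z_j)$, and by (5) it tends to one. Letting $a\uparrow1$ shows that $Y_{ij}\to0$ in conditional probability, uniformly over $r_{ij}\le1$. By (7), its conditional mean also tends to zero uniformly. Now apply (16).

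Let $n=1$. Since $m(\rho\ell)^4\to0$, with probability tending to one every site has at most three others within distance $\ell$. Work on this event. Then $\sum_je^{-r_{ij}^2/2}\le C$, and Lemma 6(iii) applies at every $z_i$ to the sites beyond distance $\ell$.

A site with two or three neighbors within $\ell$ has $W_i\le C\prod_{j\neq i,\,r_{ij}\le\ell}(1+r_{ij}^{-2})$. On our event, the sum of $W_i^{1/3}$ over these sites has mean at most $Cm(\rho\ell)^2\le Cm^{1/3}\ell^2$. So the sum of their $W_i$ is $O_P(m\ell^6)$, which is $o_P(1/\lambda)$.

Every other site, with nearest neighbor distance $r_i$, satisfies $Q_i\le(1+o(1))(1+1/(2r_i^2))$ and $W_i\le C(1+r_i^{-2})$, uniformly in $i$. This follows from (1) and Lemma 6 by giving the distant sites an arbitrarily small fixed budget. This proves (18).

**Step 3: the signal disappears.** Let $f_0$ be a finite combination of Gaussians of bandwidth one. Such functions are dense in $L^2(\mu)$. The function $z\mapsto f_0(\tau z)$ has a norm in $H_{\tau^2}$ that does not depend on $\tau$. Multiply it by the $H_{1-\tau^2}$ interpolant of $\mathbf 1$, whose squared norm is at most $m$ by Lemma 5. The product interpolates $f_0$, so $\|\mathcal If_0\|^2\le C_{f_0}m\lambda\to0$.

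For $h=f^*-f_0$, we have $\|\mathcal Ih\|^2\le\lambda\sum_iW_ih(x_i)^2$. Given all pairwise distances, each $x_i$ is uniform. The conditional mean of this bound is therefore $\|h\|^2\lambda\sum_iW_i$. By (18) and density, $\|\mathcal If^*\|=o_P(1)$.

**Step 4: the noise produces dipoles.** Define
$$g=\sum_{\text{clean}}(\xi_i-\xi_j)\frac{K(\cdot,x_i)-K(\cdot,x_j)}{2(1-\mathbf K_{ij})}.$$
Since clean pairs are disjoint, both $\mathbb E_\xi\langle\mathcal I\xi,g\rangle_K$ and $\mathbb E_\xi\|g\|_K^2$ equal $\sigma^2\sum_{\text{clean}}(1-\mathbf K_{ij})^{-1}$. Using $1-\mathbf K_{ij}\le r_{ij}^2$, (17) and (18), we get
$$\mathbb E_\xi\|\mathcal I\xi-g\|^2\le\sigma^2\lambda\Big(\operatorname{tr}\mathbf K^{-1}-\sum_{\text{clean}}r_{ij}^{-2}\Big)=o_P(1).$$

With probability tending to one, all $r_{ij}\ge m^{-3}$ and all $|\xi_i|\le m$. Each summand of $g$ is then at most $Cm^7e^{-\ell^2/10}$ outside the cap of radius $\tau\ell/3$ around $x_i$. These caps are disjoint, and their expected total measure is at most $C\rho^2\ell^{-2n}$. Hence the cross terms in $\|g\|^2$ are negligible, and $\langle g,f^*\rangle=o_P(1)(1+\|g\|)$.

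For a close pair with direction $e$, the quotient $(K(\cdot,x_i)-K(\cdot,x_j))/r_{ij}$ converges in rescaled coordinates to $2\langle e,z\rangle e^{-|z|^2}$, with a Gaussian majorant. The square of the limit has integral $(\pi/2)^{n/2}$. Thus $\|K(\cdot,x_i)-K(\cdot,x_j)\|^2\sim2^{-n/2}\lambda r_{ij}^2$ uniformly over close pairs. Altogether,
$$R(\hat f_0)=R(0)+2^{-n/2-2}\lambda\sum_{\text{clean}}\frac{(\xi_i-\xi_j)^2}{r_{ij}^2}+o_P(1).\tag{19}$$

**Step 5: the limit for $d=3$.** Now $r_{ij}^2$ is uniform on $[0,4/\tau^2]$, and $\lambda\sim\tau^2/4$. For each $A$, some pair has $r_{ij}^2\le A\lambda$ with probability at most $CA\rho^2\to0$. So the largest term of $S_m$ is $o_P(1)$.

The part of $S_m$ with $r_{ij}^2\ge\lambda$ has mean
$$\binom m2\frac{\lambda\tau^2}4\log\frac1\lambda\to\frac\theta{32}.$$
By rotation invariance its terms are pairwise independent, so its variance is $O(\rho^2)$. Thus $S_m\to\theta/32$ in probability.

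Given the sites, the variables $(\xi_i-\xi_j)^2$ in (19) are i.i.d. with mean $2\sigma^2$. Their weights have a bounded sum and a vanishing maximum in probability. By the weak law of large numbers for weighted sums, the second term in (19) tends to $\frac18\cdot2\sigma^2\cdot\frac\theta{32}=\theta\sigma^2/128$.

**Step 6: the limit for $d=2$.** Now $\lambda\sim\tau/(2\sqrt\pi)$. Put $\Gamma_{ij}=m^2|x_i-x_j|/(2\pi)$. The second term in (19) is
$$\frac{(1+o(1))\,\theta_m}{8(2\pi)^{5/2}}\sum_{\text{clean}}\frac{(\xi_i-\xi_j)^2}{\Gamma_{ij}^2}.$$
By the Poisson limit theorem for short interpoint distances [21], the process $\{\Gamma_{ij}\}_{i<j}$ converges to a unit rate Poisson process $\{\Gamma_k\}$ on $[0,\infty)$. The terms with $\Gamma_{ij}>A$ have total mean $O(1/A)$. In particular the sum is tight, which settles $\theta=0$.

If $\theta>0$, all pairs with $\Gamma_{ij}\le A$ are clean with probability tending to one. The sum therefore converges in law to $\sum_k\Delta_k^2/\Gamma_k^2$, where the $\Delta_k$ are independent copies of $\Delta=\xi_1-\xi_2$. Its Laplace transform at $t$ is
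$$\exp\Big(-\mathbb E\int_0^\infty(1-e^{-t\Delta^2/x^2})\,dx\Big)=\exp\big(-\sqrt{\pi t}\,\mathbb E|\Delta|\big).$$
Since $\mathbb Ee^{-t/G^2}=e^{-\sqrt{2t}}$, this is the law of $\frac\pi2(\mathbb E|\Delta|)^2/G^2$. Parts 1, 3(a) and 3(b) of Theorem 2 follow for $d=2,3$. ∎

## Appendix D: Catastrophic overfitting

Put $\Sigma_m=\sum_i\min(1,\|u_i\|^2)$.

**Lemma 11 (Anti-concentration).** There is a constant $C$, depending only on the noise law, such that $\mathbb E_\xi\,e^{-\|\hat f_0-f^*\|^2/2}\le C\Sigma_m^{-1/2}$.

*Proof.* Fix the inputs. Let $\mathbf g$ be a standard Gaussian vector in the span of $f^*,u_1,\dots,u_m$, so that $e^{-\|h\|^2/2}=\mathbb Ee^{\mathrm i\langle\mathbf g,h\rangle}$ on this span. Let $\Delta=\xi_1-\xi_2$. The characteristic function of the noise has modulus at most $\exp(-\frac12\mathbb E(1-\cos t\Delta))$. So the expectation in the lemma is at most
$$\mathbb E_{\mathbf g}\exp\Big(-\frac12\sum_i\mathbb E_\Delta\big[1-\cos(\Delta\langle\mathbf g,u_i\rangle)\big]\Big).$$

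Apply Jensen's inequality over $(i,\Delta)$ with weights $\min(1,\Delta^2\|u_i\|^2)$. Their total mass $A$ is at least $\Sigma_m\mathbb E\min(1,\Delta^2)$. We obtain the bound
$$\sup_{t>0}\mathbb E\exp\Big(-\frac A2\cdot\frac{1-\cos tG}{\min(1,t^2)}\Big).$$
The variable $tG$ modulo $2\pi$ has density at most $C/\min(1,t)$, and $1-\cos x\ge cx^2$ on $[-\pi,\pi]$. The supremum is thus at most $CA^{-1/2}$. ∎

For part 2 of Theorem 2, it remains to prove that $\Sigma_m\to\infty$ in probability. By passing to subsequences, we may assume that $\rho$ is either bounded or tends to infinity.

### D.1 Bounded density

Since $\theta_m\to\infty$, we have $n\le2$. Let
$$T_m=\sum_{i<j,\ r_{ij}\le1}\min(1,\lambda r_{ij}^{-2}).$$
Its mean is at least $cm^2\lambda^2\int_{\sqrt\lambda}^1r^{n-3}dr$. This is at least $c\sqrt{\theta_m}$ for $n=1$ and at least $c\theta_m$ for $n=2$, so it diverges. The terms lie in $[0,1]$ and are pairwise independent. Hence $T_m/\mathbb ET_m\to1$ in probability.

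Call a pair $i<j$ *tame* if the other $m-2$ sites have cost at most $A$ at $z_i$ with budget $1/2$, and at most $A$ of them are within distance one of $z_i$. Given $\varepsilon>0$, (5) lets us choose $A\ge1$ so that a pair fails to be tame with conditional probability at most $\varepsilon$, given its endpoints. By Markov's inequality, tame pairs contribute at least $\mathbb ET_m/4$ to $T_m$ with probability at least $1-2\varepsilon-o(1)$.

A tame pair with $r_{ij}\le1$ has $Q_i\le2A/r_{ij}^2$. By Lemma 8, $\|u_i\|^2\ge c\lambda/(Ar_{ij}^2)$. Each $i$ is the first index of at most $A+1$ such pairs. On the event above, therefore, $\Sigma_m\ge cA^{-2}\mathbb ET_m\to\infty$. ∎

### D.2 Diverging density

Here $n\ge1$ is arbitrary and $\tau$ need not be bounded.

Let $\mathcal P_D$ be the space of spherical polynomials of degree at most $D$, with the norm of $L^2(\mu)$. Its dimension is $N_D\sim2D^n/n!$, and $\sup|p|^2\le N_D\|p\|^2$ for $p\in\mathcal P_D$. Let $\Phi_D:\mathcal P_D\to\mathbb R^m$ be evaluation at the inputs, and put $\mathbf G_D=\Phi_D\Phi_D^*$. Define
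$$h_D(\delta)=\mathbb E\,\delta\operatorname{tr}(\mathbf G_D+\delta m)^{-1}=\mathbb E\,\delta m\,(\mathbf G_D+\delta m)^{-1}_{11}.$$

**Lemma 12 (Few tiny eigenvalues).** If $N_D/m\to\gamma\in(1,\infty)$, then $\lim_{\delta\to0}\limsup_mh_D(\delta)=0$.

*Proof.* Fix $x_1$ at the pole $o=(1,0)\in\mathbb R\times\mathbb R^n$. Choose degrees $E=E_m$ with $N_E/m\to\gamma_0\in(1,\gamma)$, and fix $s$ with $1<s<\lim D/E$. In the chart
$$y\mapsto\big(\sqrt{1-|y|^2/E^2},\,y/E\big),$$
the other inputs converge in law to a homogeneous Poisson process $\Pi$ on $\mathbb R^n$. Couple the samples so that this convergence is almost sure.

*A band-limited function vanishing on $\Pi$.* The polynomials in $\mathcal P_E$ that vanish at $x_2,\dots,x_m$ form a space of dimension at least $N_E-m$. Let $b_m(x)\in[0,1]$ be the diagonal of its reproducing kernel, divided by $N_E$. By rotation invariance, $\mathbb Eb_m(o)\ge1-m/N_E$. The reverse Fatou lemma gives $\limsup b_m(o)>0$ with positive probability. On this event, a subsequence of uniformly bounded polynomials in $\mathcal P_E$ equals one at $o$ and vanishes at $x_2,\dots,x_m$.

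Let $X_e$ generate the rotations in the plane of $o$ and a unit tangent vector $e$. It preserves $\mathcal P_E$, and Bernstein's inequality gives $\sup|X_ep|\le E\sup|p|$. In the chart, $X_e/E=\sqrt{1-|y|^2/E^2}\,\partial_e$. A further subsequence therefore converges locally, with all derivatives, to a function $F$ such that
$$F(0)=1,\qquad F|_\Pi=0,\qquad|\partial_{e_1}\cdots\partial_{e_k}F|\le C_F$$
for all $k\ge0$ and all unit vectors $e_1,\dots,e_k$. By Taylor expansion, $F$ is entire and $|F(y+\mathrm iy')|\le C_Fe^{|y'|}$. The Paley–Wiener–Schwartz theorem places its spectrum in the closed unit ball.

Multiply $F$ by a real Schwartz function with small spectrum and value one at the origin. This shows that the following event has positive probability: *there is a real Schwartz function $F$ with spectrum in the ball of radius $s$, such that $F(0)=1$ and $F|_\Pi=0$.* The event is a projection of a Borel set, so it is measurable and $F$ can be chosen measurably.

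Multiplying $F$ by affine functions shows that the event is unaffected by adding finitely many nonzero points. It is therefore a tail event, and it has probability one by Kolmogorov's zero–one law.

*Returning to the sphere.* Write $F(y)=\int\hat F(\omega)e^{\mathrm i\langle\omega,y\rangle}d\omega$, and put $A=\int|\hat F|$. For $x=(x^0,x')\in\mathbb S^n$, define
$$p_m(x)=\operatorname{Re}\int\hat F(\omega)\big(x^0+\mathrm i\langle\omega/|\omega|,x'\rangle\big)^{\lfloor E|\omega|\rfloor}d\omega .$$
This polynomial has degree at most $sE$, is bounded by $A$, and equals one at $o$. In the chart it converges locally uniformly to $F$.

Let $\vartheta$ denote the angle from $o$, and put $q_m=\big(\sin(M\vartheta/2)/(M\sin(\vartheta/2))\big)^{2n}$ with $M=\lfloor(D-sE)/n\rfloor\asymp E$. Then $P_m=p_mq_m$ lies in $\mathcal P_D$, with $P_m(o)=1$ and $|P_m|\le CA(1+E\vartheta)^{-2n}$. In particular, $m\|P_m\|^2\le CA^2$.

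We also have $\sum_{j\ge2}P_m(x_j)^2\to0$ in probability. Indeed, the inputs with $E\vartheta\le L$ contribute $o(1)$ almost surely. The others contribute at most $A^2$ times a variable of mean $O(1/L)$.

Finally,
$$\delta m\,(\mathbf G_D+\delta m)^{-1}_{11}=\min_{P\in\mathcal P_D}\big(\delta m\|P\|^2+|e_1-\Phi_DP|^2\big).$$
Taking $P=0$ and $P=P_m$ gives $\limsup_mh_D(\delta)\le\mathbb E\min(1,CA^2\delta)$. This tends to zero with $\delta$. ∎

**Proof that $\Sigma_m\to\infty$.** Fix $\varepsilon\in(0,1/24)$. Choose $D,D'$ with $N_D/m\to1+\varepsilon/3$ and $N_{D'}/m\to1+2\varepsilon/3$. Let $s_1\ge s_2\ge\cdots$ denote singular values. We use the inequality $s_{i+j-1}(AB)\le s_i(A)s_j(B)$.

*High degrees matter in few directions.* Let $\mathbf K_>$ be the part of $\mathbf K$ that comes from degrees above $D'$. Since $\rho\to\infty$, we have $D\tau\to\infty$, and hence $\Lambda=D\log(1+D\tau^2/2)\to\infty$. By (3), $\lambda_l\le\lambda_De^{-\Lambda(l-D)/D}$ for $l\ge D$. As $\lim D'/D>1$,
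$$\operatorname{tr}\mathbf K_>=m\sum_{l>D'}N(l)\lambda_l=o(m^2\lambda_D).$$

Put $k=\lfloor\varepsilon m\rfloor$. Then $s_{k+1}(\mathbf K_>)=o(m\lambda_D)$. On the other hand, $\mathbf K\succeq\lambda_D\mathbf G_D$, and $\mathbf G_D$ has on average at most $2mh_D(\delta)$ eigenvalues below $\delta m$. By Lemma 12, $s_{k+1}(\mathbf K^{-1})=O_P(1/(m\lambda_D))$. Thus $s_{2k+1}(\mathbf K_>\mathbf K^{-1})\le1/2$ with probability tending to one.

On this event, $s_{m'}(I-\mathbf K_>\mathbf K^{-1})\ge1/2$, where $m'=m-2k$. This matrix is the composition of $\mathcal I$, the projection onto $\mathcal P_{D'}$, and $\Phi_{D'}$. Therefore
$$s_{m'-i+1}(\mathcal I)\,s_i(\Phi_{D'})\ge\tfrac12\qquad(1\le i\le m').\tag{20}$$

*Polynomial evaluation has many small singular values.* Put $\kappa=144\varepsilon^2$, $t=\kappa m$ and $h=h_{D'}(\kappa)$. Let $\varphi_j$ be the vector of values at $x_j$ of an orthonormal basis of $\mathcal P_{D'}$, and let $\mathbf S=\sum_{j\ge2}\varphi_j\varphi_j^\top$. The Schur complement formula gives
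$$(\mathbf G_{D'}+t)^{-1}_{11}=\big(t+t\varphi_1^\top(\mathbf S+t)^{-1}\varphi_1\big)^{-1}.$$
We have $\mathbb E\varphi_1\varphi_1^\top=I$. Rank one interlacing then shows that, for large $m$,
$$\mathbb E\,t\varphi_1^\top(\mathbf S+t)^{-1}\varphi_1=\mathbb E\,t\operatorname{tr}(\mathbf S+t)^{-1}\le1+N_{D'}-m+mh\le(\varepsilon+h)m.$$
Jensen's inequality gives $h\ge\kappa/(\kappa+\varepsilon+h)$, which forces $h\ge6\varepsilon$.

Changing one input changes $t\operatorname{tr}(\mathbf G_{D'}+t)^{-1}$ by at most two. By the bounded differences inequality, this quantity is at least $5\varepsilon m$ with probability tending to one.

*Conclusion.* The numbers $\|u_i\|^2$ are the diagonal entries of $\mathcal I^*\mathcal I$. Use concavity of $\min(1,\cdot)$, then (20) and $t\ge1$. With probability tending to one,
$$\Sigma_m\ge\sum_j\min(1,s_j(\mathcal I)^2)\ge\frac14\sum_{i\le m'}\frac1{s_i(\Phi_{D'})^2+t}\ge\frac{5\varepsilon m-2k}{4t}\ge\frac1{192\varepsilon}.$$
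Since $\varepsilon$ is arbitrary, this completes the proof of Theorem 2. ∎

## Appendix E: Comparison with the null predictor

**Proof of Proposition 3.** Suppose that $\theta^{(k)}\to\theta\in[0,\infty]$. Choose sample sizes $m_k$ growing so fast that, with $\theta_{m_k}=\theta^{(k)}$, the risk is within $1/k$ in $L^1$ of its limit for $\theta^{(k)}$. Apply Theorem 2 along this sequence, with $f^*=0$ and with $f^*=1$. This proves continuity, and also that $V_d(\theta)\to\infty$ as $\theta\to\infty$.

Now fix $\theta>0$, so that $m\lambda\to t$. By Appendix B,
$$V_d(\theta)=\lim_mm\,\mathbb E\|u_1\|^2,\qquad B_d(\theta)=\lim_m\mathbb E\|1-\mathcal I\mathbf 1\|^2 .$$

*The noise coefficient.* Both $Q_1$ and the nearest neighbor distance of $z_1$ are tight. Lemma 8 therefore gives $V_d(\theta)>0$. Next,
$$\|u_1-K(\cdot,x_1)\|^2\le\lambda\|u_1-K(\cdot,x_1)\|_K^2=\lambda(Q_1-1).$$
By (5) and (8), $\limsup_m\mathbb E(Q_1-1)\to0$ as $\theta\to0$. With (4), this gives $V_d(\theta)=2^{-n/2}t+o(t)$.

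*The signal coefficient.* Put $X=\langle1,\mathcal I\mathbf 1\rangle=\lambda\mathbf 1^\top\mathbf K^{-1}\mathbf 1$. Lemma 5 gives $X\le m\lambda$. Cauchy–Schwarz and Jensen's inequality give
$$\mathbb EX\ge\frac{\lambda m^2}{\mathbb E\,\mathbf 1^\top\mathbf K\mathbf 1}=\frac{\lambda m^2}{m+m(m-1)\lambda}\to\frac t{1+t}.$$
Interpolation is an orthogonal projection in the RKHS, and $\|1\|_K^2=1/\lambda$. So $\|1-\mathcal I\mathbf 1\|^2\le1-X$, which proves $B_d(\theta)\le1/(1+t)$.

For the expansion, let $g=\sum_iK(\cdot,x_i)$. By Lemma 5,
$$\mathbb E\|\mathcal I\mathbf 1-g\|^2\le\lambda\,\mathbb E\big(\mathbf 1^\top\mathbf K^{-1}\mathbf 1-2m+\mathbf 1^\top\mathbf K\mathbf 1\big)\le(m\lambda)^2 .$$
Also $\mathbb E\|g\|^2\to2^{-n/2}t+t^2$ by (4). Since $\|1-\mathcal I\mathbf 1\|^2=1-2X+\|\mathcal I\mathbf 1\|^2$, we obtain
$$B_d(\theta)=1-2t+2^{-n/2}t+O(t^{3/2}).\qquad∎$$

**Proof of Corollary 4.** Every subsequence has a further subsequence along which $\theta_m$ converges in $[0,\infty]$. For $d=2,3$, each limit in Theorem 2 is at least $R(0)$.

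For $d\ge4$, a limit is below $R(0)$ exactly when $0<\theta<\infty$ and
$$\sigma^2<\frac{1-B_d(\theta)}{V_d(\theta)}\,\|f^*\|^2.$$
By Proposition 3, the ratio is positive and continuous. It tends to $2^{n/2+1}-1$ as $\theta\to0$ and to zero as $\theta\to\infty$. Its supremum is therefore finite and at least $2^{(d+1)/2}-1$. ∎
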